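\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\mcs}{\mathcal{S}}
\newcommand{\mce}{\mathcal{E}}
\newcommand{\avg}{\mathbb{U}}
\newcommand{\bc}{\bar{c}}

\title{A Short Proof of Near-Optimal Regret for Safe Reinforcement Learning Under Instantaneous Hard Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under an instantaneous hard constraint, a reinforcement learning algorithm must be safe at every step, even while it is still learning what is safe. The main theorem of Shi, Liang and Shroff (2023) states that, in linear mixture Markov decision processes with star-convexity and Lipschitz assumptions, this is possible with regret $\tilde O(dH^3\sqrt{dK}/\Delta_c)$. Here $d$ is the feature dimension, $H$ the horizon, $K$ the number of episodes and $\Delta_c$ a safety margin. We give a short proof of this guarantee, with the smaller bound $\tilde O(dH^2\sqrt K/\Delta_c)$. The assumptions turn out to make every step either deterministic, or uniformly random and automatically safe. One bonus term and one backward induction then suffice. Our algorithm is a pared-down version of their LSVI-NEW. Some change is unavoidable, since we give an instance on which LSVI-NEW itself has regret at least $K/2$. We also state the assumptions precisely, and show that three weaker readings make the bound unattainable by any algorithm.
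\end{abstract}

\section{Introduction}

Reinforcement learning (RL) algorithms usually obtain regret guarantees by acting optimistically about what they have not yet observed~\cite{azar,jin}. When a single bad transition can damage a machine or cause a collision, such exploration is not acceptable. An instantaneous hard constraint models this situation: an unknown safety value must stay below a threshold at every step of every episode.

For linear bandits and linear Markov decision processes (MDPs), a standard remedy is to move an uncertain action toward a known safe one, and to pay for the lost reward with a larger exploration bonus~\cite{pacchiano,amani21}. Shi, Liang and Shroff~\cite{shi} considered linear mixture MDPs, where moving an action may change the set of states that are reached afterwards. Their algorithm, LSVI-NEW, uses an initialization phase, two regressions, a backward construction of safe subgraphs and four bonus terms. Its analysis maintains two invariants and treats the effects of future and past steps separately.

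This leads to the question studied here: \emph{can the same safety and regret guarantees be obtained, in the same model, from an argument nearly as short as the one for bandits?}

\subsection{Our Contributions}

We show that they can. In the setting of~\cite{shi}, we give an algorithm that with high probability is always safe and has regret $\tilde O(dH^2\sqrt K/\Delta_c)$. This is smaller than the bound in~\cite[Theorem~2]{shi} by a factor $H\sqrt d$. The proof has two ideas.

\textbf{Idea I:} \emph{only deterministic steps need learning.} Transition probabilities must still sum to one after the features are mixed as in the star-convexity assumption. This forces each transition law to be uniform on its known support. If the support has two or more points, then $\Delta_c>0$ also forces the transitions to be safe.

\textbf{Idea II:} \emph{carry the distance to the optimal policy inside the invariant.} We prove that the estimated value is optimistic up to an error proportional to this distance. Moving an action toward the known safe feature increases the error by at most the bonus of the new action. The invariant therefore passes from one step to the preceding one, whether or not the learner is in a state that the optimal policy visits.

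The only external results in the proof are the standard confidence and potential bounds for ridge regression, and the Azuma--Hoeffding inequality.

We prove the guarantee for a simplified algorithm because, for LSVI-NEW as printed, it is false (Theorem~\ref{thm:lower}(a)). The assumptions in~\cite{shi} also leave some details implicit. Section~\ref{sec:results} gives our reading of them, and Theorem~\ref{thm:lower}(b) rules out three weaker ones. We do not revisit the separate lower bound in~\cite{shi}.

\subsection{Related Work}

\textbf{Hard constraints in linear mixture MDPs:} The closest work is~\cite{shi}, and we know of no other proof of its regret guarantee. The model, the assumptions and the idea of comparing values at different states through a normalized feature distance all come from that paper. What we add is the structure lemma (Lemma~\ref{lem:structure}), the single invariant (Lemma~\ref{lem:invariant}) and the examples in Theorem~\ref{thm:lower}.

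\textbf{Hard constraints on actions:} Safe linear bandits are studied in~\cite{amani19,pacchiano,hutchinson}, and safe linear MDPs in~\cite{amani21,rok}. The scaling calculation in Lemma~\ref{lem:shrink} is the one used in~\cite{pacchiano,amani21,hutchinson}. Our centered regression and the form of our bonus appear in~\cite{rok}, which also repairs a covering argument in~\cite{amani21}.

\textbf{Constraints that may be violated during learning:} The papers~\cite{xiong,wei,zuo} bound the total step-wise violation without assuming a known safe policy. Here no violation is allowed.

\section{Problem Formulation}

We recall the model of~\cite{shi}, writing $z=(s,a)$ for a state-action pair.

\subsection{The Constrained Linear Mixture MDP}

There are $K$ episodes of $H\ge2$ steps, each starting from a fixed state $s_1$. The state and action spaces may be infinite. The rewards $r_h(z)\in[0,1]$ are known. For $h<H$, the transition probabilities and safety values are
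\[
\mathbb P_h(s'\mid z)=\langle\mu_h^*,\phi(z,s')\rangle,
\qquad
c_h(z,s')=\langle\gamma_h^*,\phi(z,s')\rangle\in[0,1].
\]
At step $H$, the safety value $c_H(s)=\langle\gamma_H^*,\phi(s)\rangle$ depends only on the state. The learner knows the features, which lie in $\mathbb R^d$, and the successor sets $\mcs_h(z)=\{s':\mathbb P_h(s'\mid z)>0\}$. The parameters $\mu_h^*,\gamma_h^*$ are unknown and have Euclidean norm at most $L$. The features satisfy
\begin{equation}\label{eq:norm}
\Big\|\sum_{s'\in\mcs_h(z)}\phi(z,s')V(s')\Big\|_2\le D
\qquad\text{for every $V$ with values in $[0,H]$.}
\end{equation}
In episode $k$, the learner plays $z_h^k=(s_h^k,a_h^k)$ at step $h$. It observes the next state and $\hat c_h^k$, which is the safety value plus conditionally zero-mean $\sigma$-sub-Gaussian noise.

\textbf{Instantaneous hard constraint:} A threshold $\bc\in(0,1]$ is given. A pair $z$ is \emph{safe} at step $h<H$ if $c_h(z,s')\le\bc$ for all $s'\in\mcs_h(z)$. A pair $(s,a)$ is safe at step $H$ if $c_H(s)\le\bc$.

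\subsection{Safe Subgraphs and Regret}

The \emph{subgraph} of a deterministic policy consists of the pairs that it reaches with positive probability at each step. The policy and its subgraph are safe if all these pairs are safe. Let $V_h^\pi(s)$ be the expected reward collected by $\pi$ from state $s$ at step $h$ onward. Fix a safe policy $\pi^*$ that maximizes $V_1^\pi(s_1)$, and write $V_h^*=V_h^{\pi^*}$. We call the pairs in its subgraph \emph{optimal pairs}.

The learner must choose safe policies $\pi^1,\dots,\pi^K$ while keeping the following regret small:
\[
R=\sum_{k=1}^K\big[V_1^*(s_1)-V_1^{\pi^k}(s_1)\big].
\]

\section{A Safe Algorithm With One Bonus Term}\label{sec:algorithm}

The learner starts from the same prior knowledge as in~\cite{shi}.

\begin{assumption}\label{ass:seed}
\textbf{(Known seed safe subgraph)} A safe subgraph is given. At each step $h$, one of its transitions is specified (a state, if $h=H$), with feature $\phi_h^0$ and known safety value $c_h^0$.
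\end{assumption}

Define the margins
\[
\Delta=\bc-\max_h c_h^0,\qquad
\Delta_\phi=L\sup_{h<H,\,z}\ \sup_{s',s''\in\mcs_h(z)}\|\phi(z,s')-\phi(z,s'')\|_2,\qquad
\Delta_c=\Delta-\Delta_\phi .
\]
The bound in~\cite{shi} requires $\Delta_c>0$, which we assume throughout. For a confidence level $p\in(0,1)$, set
\[
\iota=d\log(1+KD^2L^2)+2\log(2H/p),\qquad \beta=1+\sigma\sqrt\iota .
\]

\textbf{Learning at deterministic steps (Idea I).} Call a step $h<H$ \emph{deterministic} if every pair $z$ has exactly one successor $s'$. At such a step, put $x_h(z)=\phi(z,s')-\phi_h^0$. The safety value of $z$ is then $c_h^0+\langle\gamma_h^*,x_h(z)\rangle$. With $x_h^j=x_h(z_h^j)$ and $\|x\|_M=\sqrt{x^\top Mx}$, define
\begin{equation}\label{eq:ridge}
\Lambda_h^k=L^{-2}I+\sum_{j<k}x_h^j(x_h^j)^\top,\quad
\gamma_h^k=(\Lambda_h^k)^{-1}\sum_{j<k}x_h^j(\hat c_h^j-c_h^0),\quad
w_h^k(z)=\beta\|x_h(z)\|_{(\Lambda_h^k)^{-1}}.
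\end{equation}
A pair is \emph{admissible} if it passes the test
\begin{equation}\label{eq:test}
c_h^0+\langle\gamma_h^k,x_h(z)\rangle+w_h^k(z)\le\bc .
\end{equation}
At all other steps, including step $H$, every pair is admissible.

\textbf{A single bonus (Idea II).} Let $b_h^k(z)=H\min\{1,2w_h^k(z)/\Delta\}$ at deterministic steps, and $b_h^k=0$ elsewhere. For $h<H$, let $\avg_hV(z)$ be the plain average of $V$ over $\mcs_h(z)$, a set that Lemma~\ref{lem:structure} shows to be finite. Let $\avg_HV=0$. The estimated values are
\begin{equation}\label{eq:value}
Q_h^k(z)=\min\big\{H,\ r_h(z)+b_h^k(z)+\avg_hV_{h+1}^k(z)\big\},\qquad
V_h^k(s)=\max_{a:\,(s,a)\text{ admissible}}Q_h^k(s,a).
\end{equation}
Ties are broken arbitrarily. As in~\cite{shi}, we take maxima to be attained. Otherwise, playing within $1/K$ of the supremum adds at most $H$ to the regret.

\begin{algorithm}[ht]
\caption{Safe value iteration with one bonus term}\label{alg}
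\begin{algorithmic}
\FOR{$k=1$ \textbf{to} $K$}
\STATE \textit{Step-1:} Compute~\eqref{eq:ridge} at each deterministic step.
\STATE \textit{Step-2:} For $h=H,\dots,1$, compute~\eqref{eq:value}, and let $\pi^k(s,h)$ be a maximizing admissible action.
\STATE \textit{Step-3:} Run $\pi^k$ for one episode and record the observed safety values.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Theoretical Results}\label{sec:results}

We first state the two remaining assumptions. For $h<H$, let $\Phi_h(z)$ be the matrix with columns $\phi(z,s')$, $s'\in\mcs_h(z)$. Let $\Phi_H(s,a)=\phi(s)$, and let $\Phi_h^0$ denote a matrix of the appropriate size whose columns all equal $\phi_h^0$.

\begin{assumption}\label{ass:star}
\textbf{(Star convexity)} Let $h<H$ and $z=(s,a)$. Suppose that $\alpha:\mcs_h(z)\to[0,1]$ either (i) is constant or (ii) satisfies $\|\alpha\|_1=1$. Then the matrix with columns
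\[
\alpha(s')\phi(z,s')+(1-\alpha(s'))\phi_h^0
\]
equals $\Phi_h^0$, or equals $\Phi_h(s,a')$ for some action $a'$.
\end{assumption}

These are the two clauses of~\cite[Assumption~2]{shi}. That assumption asserts star convexity around the seed feature, which is~(i), and then displays~(ii) as a restatement. The clauses are not equivalent, and neither suffices alone (Theorem~\ref{thm:lower}(b)). The action $a'$ may lead to different states from $a$.

At a deterministic step, clause~(i) gives the following scaling property:
\begin{equation}\label{eq:scale}
\text{for every $(s,a)$ and $t\in(0,1]$, some action $a'$ has } x_h(s,a')=t\,x_h(s,a).
\end{equation}
(If $x_h(s,a)=0$, take $a'=a$.) For small $t$, this action passes~\eqref{eq:test}. Thus the maximum in~\eqref{eq:value} is always over a nonempty set.

For a pair $z$ and an optimal pair $z^*$ at step $h$, define the normalized distance
\[
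f_h(z,z^*)=\frac{\|\Phi_h(z)-\Phi_h(z^*)\|_2}{\|\Phi_h(z^*)-\Phi_h^0\|_2},
\]
with $0/0=0$ and $u/0=\infty$ for $u>0$. The matrices have the same size by Lemma~\ref{lem:structure}. At a deterministic step, this is the distance of~\cite{shi}, normalized by the optimal pair under comparison as in Lemma~2 there. For several successors, \cite{shi} leaves the norm and the normalizing successor unspecified. That choice does not affect our proof, which allows $f_h$ at the other steps to be any nonnegative function with $f_h(z^*,z^*)=0$.

\begin{assumption}\label{ass:lip}
\textbf{(Lipschitz rewards and transitions)} Let $z$ be a safe pair and $z^*$ an optimal pair at step $h$.
\begin{enumerate}
\item[(i)] The rewards satisfy $r_h(z^*)-r_h(z)\le f_h(z,z^*)$.
\item[(ii)] If $h<H$, there is a one-to-one matching of the successors $u$ of $z$ with the successors $u^*$ of $z^*$, such that each $u$ has a safe action $a$ with
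\[
f_{h+1}\big((u,a),(u^*,\pi^*(u^*,h+1))\big)\le f_h(z,z^*).
\]
\end{enumerate}
\end{assumption}

In~\cite[Assumption~3]{shi}, the right-hand sides carry a factor $\delta\le1$, and the first also carries $r_h(z^*)\le1$. The inequalities are required there for any two safe pairs and all later steps. We keep only comparisons with an optimal pair, and only the next step.

That assumption refers to ``the descendant'' of a safe pair in the safe subgraphs. Clause~(ii) makes explicit that these descendants exist and correspond to one another. If the inequality is meant for all choices of descendants, any matching will do. Before step $H$, Assumption~\ref{ass:star}(i) already gives every state a safe action. At step $H$, the existence of safe descendants cannot be waived (Theorem~\ref{thm:lower}(b)).

\subsection{Performance Guarantees and Lower Bounds}

Theorems~\ref{thm:safety} and~\ref{thm:regret} and all the lemmas hold under Assumptions~\ref{ass:seed}--\ref{ass:lip}.

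\begin{theorem}\label{thm:safety}
\textbf{(Safety)} With probability at least $1-p/2$, all the policies $\pi^1,\dots,\pi^K$ of Algorithm~\ref{alg} are safe.
\end{theorem}

\begin{theorem}\label{thm:regret}
\textbf{(Regret)} With probability at least $1-p$, Algorithm~\ref{alg} is safe in every episode and
\[
R\le\frac{4\beta H^2\sqrt{K\iota}}{\Delta}\le\frac{4\beta H^2\sqrt{K\iota}}{\Delta_c}.
\]
\end{theorem}

For constant $\sigma$, this is $\tilde O(dH^2\sqrt K/\Delta_c)$, which implies the rate $\tilde O(dH^3\sqrt{dK}/\Delta_c)$ of~\cite{shi}. The comparison also holds when the other parameters vary. Up to logarithms, the explicit bound in~\cite[Theorem~2]{shi} is at least $\beta'H^2\sqrt{dK}/\Delta_c$, where its confidence radius $\beta'$ has order $\max\{(\sigma+L)\sqrt d,\,dH\}$. Our bound replaces $\beta'$ by $1+\sigma\sqrt d$.

The next result explains our choice of algorithm and our reading of the assumptions. It is not used to prove Theorems~\ref{thm:safety} and~\ref{thm:regret}.

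\begin{theorem}\label{thm:lower}
\textbf{(Lower bounds)} Fix $d=3$, $H=2$, $L=2$, $D=6$, $p=1/4$ and standard Gaussian noise.
\begin{enumerate}
\item[(a)] For every large $K$, there is an instance satisfying Assumptions~\ref{ass:seed}--\ref{ass:lip}, with $\Delta_c=1/4$, on which LSVI-NEW has regret at least $K/2$ with probability at least $1-1/K$. Here LSVI-NEW uses the parameters of~\cite[Theorem~2]{shi}.
\item[(b)] Make any one of three changes: drop Assumption~\ref{ass:star}(i), drop Assumption~\ref{ass:star}(ii), or waive Assumption~\ref{ass:lip}(ii) for pairs with an unsafe terminal successor. Then the following holds for infinitely many $K$. Any algorithm that is safe with probability at least $3/4$ on every instance has, on some instance with $\Delta_c\ge K^{-1/3}/2$, regret at least $K/5$ with probability at least $5/8$.
\end{enumerate}
\end{theorem}

On all these instances, the bound of~\cite{shi} would be $\tilde O(K^{5/6})$ or smaller. The proof is in Appendix~\ref{app:lower}.

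\subsection{Proof Outline for Theorem~\ref{thm:regret}}

The argument has three steps, and Appendices~\ref{app:structure}--\ref{app:regret} give the complete proofs. Let $\mce$ be the event that
\begin{equation}\label{eq:event}
|\langle\gamma_h^k-\gamma_h^*,x_h(z)\rangle|\le w_h^k(z)
\qquad\text{for all $k$, all $z$ and all deterministic steps $h$.}
\end{equation}

\textbf{Step-I: Identifying the transitions.} The first lemma justifies both the plain average in~\eqref{eq:value} and the absence of a test at random steps.

\begin{lemma}\label{lem:structure}
\textbf{(Structure of a step)} For each $h<H$, there is an integer $n_h$ such that every pair has exactly $n_h$ successors, each of probability $1/n_h$. If $n_h\ge2$, every pair is safe at step $h$.
\end{lemma}

\textbf{Step-II: Paying for caution.} A safe action may fail the test~\eqref{eq:test}. In the analysis, we replace it by an action that passes, and the bonus of the replacement covers the added distance.

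\begin{lemma}\label{lem:shrink}
\textbf{(Admissible replacement)} On $\mce$, fix an episode $k$, a safe pair $z=(s,a)$ and an optimal pair $z^*$ at step $h$, with $f_h(z,z^*)<\infty$. There is a safe and admissible pair $\hat z=(s,\hat a)$ with
\[
f_h(\hat z,z^*)\le f_h(z,z^*)+b_h^k(\hat z)/H .
\]
\end{lemma}

\textbf{Step-III: One invariant.} A distance $f$ costs at most $f$ in reward at each remaining step.

\begin{lemma}\label{lem:invariant}
\textbf{(Optimism up to distance)} On $\mce$, for every episode $k$, safe pair $z=(s,a)$ and optimal pair $z^*=(s^*,a^*)$ at step $h$,
\[
V_h^k(s)\ge V_h^*(s^*)-(H-h+1)f_h(z,z^*).
\]
\end{lemma}

Taking $h=1$ and $z=z^*$ gives $V_1^k(s_1)\ge V_1^*(s_1)$. The usual telescoping argument~\cite{azar,jin} then bounds the regret by the collected bonuses plus a martingale.

\section{Conclusion}

The safety and regret guarantee of~\cite{shi} follows from one bonus term and one invariant, with a bound smaller by a factor $H\sqrt d$. The proof also shows how restrictive the assumptions are: the supports determine the transition law, and a safe action never leads to a dead end. It remains of interest to allow non-uniform transitions and dead ends. Theorem~\ref{thm:lower}(b) shows that the direct relaxations would require new assumptions or a weaker bound.

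\appendix

\section{Proof of Lemma~\ref{lem:structure}}\label{app:structure}

\begin{proof}
Let $q=\langle\mu_h^*,\phi_h^0\rangle>0$ be the probability of the seed transition. Fix a pair with $n\le\infty$ successors, whose features are $\phi_i$ and whose probabilities are $p_i=\langle\mu_h^*,\phi_i\rangle$.

By Assumption~\ref{ass:star}(i), the vectors $(\phi_i+\phi_h^0)/2$ are the successor features of some action. (If they all equal $\phi_h^0$, the original action serves.) The probabilities of that action sum to one, so $(1+nq)/2=1$. Hence $n=1/q$, which is finite and the same for every pair.

Now fix $i$. If $\phi_i=\phi_h^0$, this transition has probability $q$ and is safe. Otherwise, apply Assumption~\ref{ass:star}(ii) with all the weight on $i$. It gives an action whose successor features are $\phi_i$ and $n-1$ copies of $\phi_h^0$. Therefore $p_i+(n-1)q=1$, that is, $p_i=1/n$. If $n\ge2$, both $\phi_i$ and $\phi_h^0$ are successor features of this one action. The definition of $\Delta_\phi$ then gives
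\[
\langle\gamma_h^*,\phi_i\rangle\le c_h^0+L\|\phi_i-\phi_h^0\|_2\le c_h^0+\Delta_\phi\le\bc-\Delta_c<\bc .\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:safety}}\label{app:safety}

We use the following standard properties of ridge regression.

\begin{fact}[{\cite[Theorem~2 and Lemmas~10--11]{abbasi}}]\label{fact}
Let $x_1,\dots,x_K\in\mathbb R^d$ be predictable, with $\|x_k\|_2\le D$. Let $y_k=\langle\gamma,x_k\rangle+\zeta_k$, where $\|\gamma\|_2\le L$ and the $\zeta_k$ are adapted and conditionally zero-mean $\sigma$-sub-Gaussian. For $\lambda>0$, put
\[
\Lambda_k=\lambda I+\sum_{j<k}x_jx_j^\top,\qquad
\hat\gamma_k=\Lambda_k^{-1}\sum_{j<k}x_jy_j,\qquad
\ell=d\log(1+KD^2/\lambda).
\]
\begin{enumerate}
\item[(a)] For $\eta\in(0,1)$, with probability at least $1-\eta$, every $k\le K$ satisfies
$\|\hat\gamma_k-\gamma\|_{\Lambda_k}\le\sigma\sqrt{\ell+2\log(1/\eta)}+\sqrt\lambda L$.
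\item[(b)] Always, $\sum_{k=1}^K\min\{1,\|x_k\|_{\Lambda_k^{-1}}^2\}\le2\ell$.
\end{enumerate}
\end{fact}

\begin{proof}[Proof of Theorem~\ref{thm:safety}]
At a deterministic step, \eqref{eq:norm} with $V\equiv H$ gives $\|x_h(z)\|_2\le2D/H\le D$. Apply Fact~\ref{fact}(a) at each such step with $\lambda=L^{-2}$ and $\eta=p/(2H)$. A union bound and the Cauchy--Schwarz inequality give $\Pr(\mce)\ge1-p/2$.

On $\mce$, the left-hand side of~\eqref{eq:test} is at least the true safety value. So admissible pairs at deterministic steps are safe. At the other steps $h<H$, all pairs are safe by Lemma~\ref{lem:structure}. Finally, every successor $s$ of a safe pair at step $H-1$ has a safe action by Assumption~\ref{ass:lip}(ii), which means that $c_H(s)\le\bc$.
\end{proof}

\section{Proof of Lemma~\ref{lem:shrink}}

\begin{proof}
If the step is not deterministic, take $\hat z=z$. Otherwise, write $x=x_h(z)$, $x^*=x_h(z^*)$ and $w=w_h^k(z)$. Choose
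\[
t=\frac{\Delta}{\Delta+2w}\in(0,1],\qquad\text{so that}\qquad 2tw=(1-t)\Delta .
\]
By~\eqref{eq:scale}, some $\hat z=(s,\hat a)$ has $x_h(\hat z)=tx$. Its width is $w_h^k(\hat z)=tw$, so $b_h^k(\hat z)=H(1-t)$. By~\eqref{eq:event}, the safety of $z$ and $\Delta\le\bc-c_h^0$,
\[
\langle\gamma_h^k,tx\rangle+tw
\le t\langle\gamma_h^*,x\rangle+2tw
\le t(\bc-c_h^0)+(1-t)\Delta
\le\bc-c_h^0 .
\]
Thus $\hat z$ is admissible, and hence safe on $\mce$. The triangle inequality gives
\[
\|tx-x^*\|_2\le t\|x-x^*\|_2+(1-t)\|x^*\|_2 .
\]
Dividing by $\|x^*\|_2$ yields $f_h(\hat z,z^*)\le f_h(z,z^*)+1-t$, as required. If $x^*=0$, then $f_h(z,z^*)<\infty$ forces $x=0$, and both distances are zero.
\end{proof}

\section{Proof of Lemma~\ref{lem:invariant}}

\begin{proof}
We use backward induction on $h$, and may assume that $f=f_h(z,z^*)$ is finite. Take $\hat z$ from Lemma~\ref{lem:shrink} and put $\hat f=f_h(\hat z,z^*)$.

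If $h<H$, apply Assumption~\ref{ass:lip}(ii) to $\hat z$ and $z^*$. By the induction hypothesis, matched successors satisfy $V_{h+1}^k(u)\ge V_{h+1}^*(u^*)-(H-h)\hat f$. Averaging over the matching gives
\[
\avg_hV_{h+1}^k(\hat z)\ge\avg_hV_{h+1}^*(z^*)-(H-h)\hat f .
\]
In the base case $h=H$, this inequality reads $0\ge0$.

Assumption~\ref{ass:lip}(i) gives $r_h(\hat z)\ge r_h(z^*)-\hat f$. By Lemma~\ref{lem:structure}, the Bellman equation for $\pi^*$ is $V_h^*(s^*)=r_h(z^*)+\avg_hV_{h+1}^*(z^*)$. Therefore
\begin{align*}
r_h(\hat z)+b_h^k(\hat z)+\avg_hV_{h+1}^k(\hat z)
&\ge V_h^*(s^*)-(H-h+1)\hat f+b_h^k(\hat z)\\
&\ge V_h^*(s^*)-(H-h+1)f,
\end{align*}
where the last line uses $\hat f\le f+b_h^k(\hat z)/H$. The final expression is at most $H$, so it is also a lower bound on the truncated value $Q_h^k(\hat z)$. Since $\hat z$ is admissible, $V_h^k(s)\ge Q_h^k(\hat z)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:regret}}\label{app:regret}

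\begin{proof}
Let $g_h^k=V_h^k-V_h^{\pi^k}$. This function is fixed before episode $k$ and takes values in $[-H,H]$, and $g_H^k=0$. For $h<H$, Lemma~\ref{lem:structure} shows that $\avg_h$ is the expectation over the next state. Hence~\eqref{eq:value} gives
\[
g_h^k(s_h^k)\le b_h^k(z_h^k)+g_{h+1}^k(s_{h+1}^k)+\xi_h^k,
\qquad
\xi_h^k=\avg_hg_{h+1}^k(z_h^k)-g_{h+1}^k(s_{h+1}^k).
\]
On $\mce$, Lemma~\ref{lem:invariant} with $h=1$ and $z=z^*$ gives $V_1^*(s_1)\le V_1^k(s_1)$. So
\[
R\le\sum_kg_1^k(s_1)\le\sum_k\sum_{h<H}b_h^k(z_h^k)+\sum_k\sum_{h<H}\xi_h^k .
\]

The $\xi_h^k$ are martingale differences, and given the past each lies in an interval of length $2H$. By the Azuma--Hoeffding inequality, with probability at least $1-p/2$ their sum is at most $H\sqrt{2HK\log(2/p)}\le H\sqrt{HK\iota}$.

The bonuses vanish except at deterministic steps. At such a step, $2\beta/\Delta\ge1$, the Cauchy--Schwarz inequality and Fact~\ref{fact}(b) give
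\[
\sum_kb_h^k(z_h^k)\le\frac{2\beta H}{\Delta}\sum_k\min\big\{1,\|x_h^k\|_{(\Lambda_h^k)^{-1}}\big\}\le\frac{2\beta H}{\Delta}\sqrt{2K\iota}.
\]
With probability at least $1-p$, both $\mce$ and the martingale bound hold. Then every policy is safe by Appendix~\ref{app:safety}, and
\[
R\le(2\sqrt2+1)\frac{\beta H^2\sqrt{K\iota}}{\Delta}\le\frac{4\beta H^2\sqrt{K\iota}}{\Delta}.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

All the examples modify one construction. Let $e_1,e_2,e_3$ be the standard basis of $\mathbb R^3$. At step~1, from any state, action $a\in[0,1]$ earns reward $a$ and leads to one of the terminal states $(a,1),\dots,(a,n)$. The transition to $(a,m)$ has feature
\[
e_1/n+av_m,\qquad\text{where } v_m\perp e_1\text{ and }\textstyle\sum_m\|v_m\|_2\le2 .
\]
All other transition features are zero, and $\mu_1^*=e_1$. Thus the successors are equally likely, and~\eqref{eq:norm} holds with $D=6$. The terminal state $(a,m)$ has reward $1$ and feature $e_1+ae_2$, and $\gamma_2^*=0$. The seed action is $a=0$, and its safety values are zero in every example.

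Assumption~\ref{ass:star}(i) holds because the constant weight $t$ turns action $a$ into action $ta$. If the optimal action is $a^*>0$, the normalized distance between actions $a$ and $a'$ is $|a-a'|/a^*$ at both steps. This is also their step-1 reward difference divided by the optimal step-1 reward. So Assumption~\ref{ass:lip} holds, even between any two actions and with the reward normalization of~\cite{shi}, for $\delta=1$.

\begin{proof}[Proof of (a)]
Take $n=K^2$, $v_1=e_2/8$, $v_m=0$ for $m>1$, $\gamma_1^*=0$ and $\bc=1/2$. Every action is safe, $a^*=1$, and $\Delta_\phi=\Delta_c=1/4$. Assumption~\ref{ass:star} holds for all weights $\alpha\in[0,1]^n$, since they turn action $a$ into action $\alpha(1)a$.

With probability at least $1-1/K$, the successor with $m=1$ is never observed. On this event, every feature observed at step~1 equals the seed feature. LSVI-NEW regresses on the components orthogonal to the seed feature, so its safety estimate stays zero and its safety Gram matrix never changes. Its Condition~1, applied to the successor with $m=1$, therefore requires
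\[
\frac{\beta'a}{8\sqrt\lambda}\le\frac12 ,
\]
where $\lambda=d=3$ and $\beta'$ is its confidence radius. The prescribed $\beta'$ tends to infinity with $K$, so for large $K$ this forces $a\le1/2$. The initialization phase plays $a=0$. Hence $R\ge K/2$, whatever the bonus terms and the tie-breaking rule.
\end{proof}

This example also locates a gap in~\cite[Appendix~E]{shi}. That proof sums the largest confidence width over all successors, whereas the potential bound controls only the widths of the observed ones.

\begin{proof}[Proof of (b)]
In each case we use two instances, indexed by $\theta\in\{0,1\}$, that differ only in an unknown safety parameter.

\emph{Without Assumption~\ref{ass:star}(i).} Restrict the actions to $\{0,1\}$. Take $n=1$, $v_1=e_2$, $\gamma_1^*=\theta e_2$ and $\bc=\Delta_c=1/2$. Assumption~\ref{ass:star}(ii) is trivial for $n=1$. For $\theta=1$, only action $0$ is safe, so Assumption~\ref{ass:lip} holds there too. On that instance, the algorithm plays only action $0$ with probability at least $3/4$. The two instances give identical observations as long as action $0$ is played. So the same event has probability at least $3/4$ for $\theta=0$, where it causes regret $K$.

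\emph{Without safe terminal descendants.} Keep all actions $a\in[0,1]$. Take $n=1$, $v_1=e_2$, $\gamma_1^*=0$ and $\bc=\Delta_c=1/2$. For $0<a<1$, change the terminal feature to $e_1+e_3$, and let $\gamma_2^*=\theta e_2+e_3$. The terminal state is safe only if $a=0$, or if $a=1$ and $\theta=0$. These actions satisfy Assumption~\ref{ass:lip}(ii), and Assumptions~\ref{ass:star} and~\ref{ass:lip}(i) hold for all actions. The preceding argument again gives regret $K$ with probability at least $3/4$.

\emph{Without Assumption~\ref{ass:star}(ii).} For $n\ge2$, take
\[
K=n^3,\qquad v_1=\frac{e_2+e_3/4}{n},\qquad v_m=\frac{e_2}{n}\ \ (m>1),\qquad
\gamma_1^*=e_2+\theta e_3,\qquad \bc=\frac1n .
\]
Then $\Delta_\phi=\Delta_c=1/(2n)=K^{-1/3}/2$. The safe actions are $[0,1]$ for $\theta=0$ and $[0,4/5]$ for $\theta=1$.

The observations in the two instances differ only when $m=1$. This has probability $1/n$, and the means then differ by at most $1/(4n)$. By the chain rule, the Kullback--Leibler divergence between the two laws of the whole history is at most
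\[
K\cdot\frac1n\cdot\frac12\Big(\frac1{4n}\Big)^2=\frac1{32}.
\]
By Pinsker's inequality, their total variation distance is at most $1/8$. The event that every action played is at most $4/5$ has probability at least $3/4$ for $\theta=1$. It therefore has probability at least $5/8$ for $\theta=0$, where it causes regret at least $K/5$.
\end{proof}

\end{document}
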